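# How Much Midcost Is Unavoidable? Optimal Rules for Binary Ballots with Few Partisans

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the damage done by intermediate voting costs is due to the majority rule? In the Poisson model of Gersbach, Schichl and Tejada, with $N$ citizens on average, the minority wins half of the time in some equilibrium for an interval of costs of order $N^{-1/2}$. We let a designer choose any, possibly random, function of the two vote tallies. She knows the common voting cost and the other parameters, but not which alternative the majority prefers. Citizens vote sincerely or abstain, and the error of a rule is the probability that the minority wins in its worst type-symmetric equilibrium. Suppose that the partisan share $p$ and the majority share $p_A$ satisfy $p<(1-p_A)/(3p_A-1)$. Then there is a critical cost $c^*=1/(2Np(2p_A-1))$. At costs a constant factor or more above $c^*$, the optimal error is exponentially small, and we find its exponent. At costs a constant factor or more below $c^*$ that are not exponentially small, we find the optimal error up to a factor $1+o(1)$. The largest optimal error over all costs is of order $(N\log N)^{-1/2}$.

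## 1 Introduction

Turnout depends on a comparison between the cost of voting and the influence of one vote, and institutions act on both. Gersbach, Schichl and Tejada (2025), henceforth GST, study the cost. In their model some citizens, the partisans, always vote, and simple majority decides. High and low costs are safe, but a "Midcost" interval admits equilibria in which the election is a coin toss.

The influence of a vote is also a matter of design. A constitution can

- require a supermajority or a quorum,
- give the two tallies different weights,
- settle close results by a lottery.

We ask how far such devices can improve on the results of GST. We keep their binary ballot, common cost and sincere voting. The designer may choose any function of the two tallies, which need not be neutral, monotone or deterministic. She knows all parameters except the identity of the majority, and she minimizes the probability that the minority wins in the worst type-symmetric equilibrium. Our main results assume $p<p^*:=(1-p_A)/(3p_A-1)$. This holds, for example, whenever $p<1/2$ and $p_A\le 0.6$.

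First, the range of safe high costs can be extended from order $N^{-1/2}$ down to the critical cost $c^*=1/(2Np(2p_A-1))$. A constant factor or more above $c^*$, a lottery rule has a unique equilibrium and an exponentially small error. We determine the best possible exponent (Theorem 1).

Second, no rule extends this range further. A constant factor or more below $c^*$, and provided that $\log(1/c)=o(N)$, the optimal error is asymptotic to

$$c\,\sqrt{\frac{Np(1-p_A)+\min\{1/(2c),\;N(1-p_A-pp_A)\}}{2\log\big(1/(c\sqrt N)\big)}}$$

(Theorem 2). Hence the non-monotonicity found by GST survives optimal design. The worst cost moves to $c^*$, and the error there falls from $1/2$ to order $(N\log N)^{-1/2}$ (Theorem 3).

Third, we examine the assumptions. Monotone rules whose only random device is a fair coin keep a constant error at some costs of order $N^{-1/2}$. If the cost is unknown, a single lottery rule keeps the error below any fixed level outside an exponentially thin window of costs. If $p>p^*$, a single non-neutral rule is safe at all costs.

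Costly voting games go back to Palfrey and Rosenthal (1983) and Ledyard (1984). Taylor and Yildirim (2010) analyze the underdog effect that produces coin tosses, and Meir and Ghalme (2025) study near-ties under heuristic beliefs. The closest work on optimal rules is Grüner and Tröger (2019), who show that linear rules maximize utilitarian welfare under costly participation for a known distribution of valuations. Herrera, Morelli and Palfrey (2014) and Faravelli and Sanchez-Pages (2015) compare majority rule with more proportional rules. Levin (2005) proposes explicit randomness to reduce the sensitivity of close elections to a few ballots. Gersbach, Mamageishvili and Tejada (2021) show that a large, publicly known handicap removes the incentive to vote. Our simplest rule borrows their device, but draws the handicap after the vote. We know of no earlier lower bound that covers all rules in the model of GST.

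Section 2 describes the model and Section 3 the tools. Section 4 determines the optimal error, Section 5 varies the assumptions, and Section 6 concludes. Longer proofs are collected in the appendix.

## 2 Model

### 2.1 The Set-up

A society chooses between $A$ and $B$. The number of citizens is Poisson with mean $N$. Each citizen independently prefers the more popular alternative with probability $p_A\in(1/2,1)$ and the other with probability $p_B=1-p_A$. She gains $1$ if her alternative is chosen. Independently of her preference, she is a *partisan* with probability $p\in(0,1)$. Partisans vote for their preferred alternative. A non-partisan either does the same, at a cost $c>0$, or abstains.

In *state $A$* the more popular alternative is $A$, as in GST. *State $B$* is the mirror image. Citizens know the state. The designer does not, since otherwise she could decree the winner. We write

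$$n_A=Np_A,\quad n_B=Np_B,\quad x_A=pn_A,\quad x_B=pn_B,\quad d=x_A-x_B,\quad m=n_B-x_A .$$

Thus $d$ is the majority's expected lead among partisans, and $m$ is the largest expected lead that the minority can obtain. We have $c^*=1/(2d)$, and $p<p^*$ if and only if $d<m$.

A *rule* is a function $f:\mathbb N_0^2\to[0,1]$. The value $f(a,b)$ is the probability that $A$ is chosen when the tallies are $a$ and $b$. The rule is *neutral* if $f(a,b)+f(b,a)=1$, and *monotone* if it is nondecreasing in $a$ and nonincreasing in $b$. Under a monotone rule, voting against one's preference is weakly dominated. For other rules, sincerity is an assumption.

### 2.2 Equilibrium Conditions

A type-symmetric strategy profile is described by the expected tallies $(x,y)$. In states $A$ and $B$ they range over

$$R_A=[x_A,n_A]\times[x_B,n_B]\qquad\text{and}\qquad R_B=[x_B,n_B]\times[x_A,n_A].$$

Let $X,Y$ be independent Poisson variables with means $x,y$, and let $F(x,y)=\mathbb E f(X,Y)$. By environmental equivalence (Myerson, 1998), the gains from voting for the two types are

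$$\pi_A=\mathbb E[f(X+1,Y)-f(X,Y)]=\partial_xF,\qquad \pi_B=\mathbb E[f(X,Y)-f(X,Y+1)]=-\partial_yF .$$

A point of the rectangle $[\underline x,\overline x]\times[\underline y,\overline y]$ is an *equilibrium* if

$$\pi_A>c\Rightarrow x=\overline x,\qquad \pi_A<c\Rightarrow x=\underline x,\tag{E$_A$}$$

$$\pi_B>c\Rightarrow y=\overline y,\qquad \pi_B<c\Rightarrow y=\underline y.\tag{E$_B$}$$

Equilibria exist by Lemma 2(i) below. Following GST, an equilibrium at the lower left corner is *no-queue*, and one at the upper right corner is *all-swipe*.

### 2.3 The error of a rule

The *error* of an equilibrium is $1-F$ in state $A$ and $F$ in state $B$. GST identify the winner by comparing expected tallies. We need a finer measure, so we use the winning probability under the Poisson law itself. Let $\mathcal E(f,c)$ be the largest error over both states and all equilibria, and let

$$\mathcal E^*(c)=\inf_f\mathcal E(f,c).$$

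The *mirror rule* $1-f(b,a)$ exchanges the states and has the same error as $f$.

Throughout, $p$ and $p_A$ are fixed, $N\to\infty$, and $c$ may depend on $N$. A quantity is *negligible* if it is $O(e^{-\kappa N})$ for some $\kappa>0$. We put

$$U=\min\{1/(2c),\,m\},\qquad \ell=\log\big(1/(c\sqrt N)\big).$$

## 3 Mathematical Tools and Simplifications

### 3.1 Mathematical Tools

Let $K(t,x)=t\log(t/x)-t+x$. We use the following standard estimates (see Boucheron, Lugosi and Massart, 2013, for the tail bounds):

- $\mathbb P(X=j)=\Theta(j^{-1/2})\,e^{-K(j,x)}$ for $j\ge1$.
- $\mathbb P(X\ge t)\le e^{-K(t,x)}$ for $t\ge x$, and likewise for the lower tail.
- $\mathbb P(Y\ge X)\le e^{-(\sqrt x-\sqrt y)^2}$ for $x\ge y$.
- $\log\mathbb Ee^{\pm\theta(X-x)}\le x\theta^2/(2(1-\theta))$ for $0<\theta<1$.

The first lemma says that a vote can matter only if the outcome is uncertain. It is a Poisson version of the level-1 inequality (O'Donnell, 2014), with the usual proof.

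**Lemma 1.** *For $\varepsilon\in(0,1)$ let $\Lambda=\log(1/\varepsilon)$ and $\phi_t(\varepsilon)=\varepsilon\big(\sqrt{2\Lambda/t}+\Lambda/t\big)$. If $\varepsilon=F(x,y)$ or $\varepsilon=1-F(x,y)$, then $|\pi_A|\le\phi_x(\varepsilon)$ and $|\pi_B|\le\phi_y(\varepsilon)$.*

*Proof.* Let $g$ be $f$ or $1-f$, with $\mathbb Eg=\varepsilon$. Then $x|\pi_A|=|\mathbb E[g\cdot(X-x)]|$. Jensen's inequality, under the measure with density $g/\varepsilon\le1/\varepsilon$, gives

$$\theta x|\pi_A|/\varepsilon\le\Lambda+x\theta^2/(2(1-\theta)).$$

Choose $\theta/(1-\theta)=\sqrt{2\Lambda/x}$. The argument for $\pi_B$ is the same. ∎

If $F\in\{0,1\}$ at some point with $x,y>0$, then $f$ is constant and $\pi_A=\pi_B=0$. Note also that $\phi_t$ is increasing on $(0,1/e)$.

Next, define

$$\Psi(x,y)=F(x,y)-c(x-y),\qquad\text{so that}\qquad \Psi_x=\pi_A-c,\quad\Psi_y=c-\pi_B .$$

This is the zero-sum form of the two-party game in Section 5.2 of GST. Passing to the mirror rule replaces $\Psi(x,y)$ by $1-\Psi(y,x)$. The *height* of a continuous path is the maximum of $\Psi$ along it. We need the following variant of the mountain pass theorem of Ambrosetti and Rabinowitz (1973).

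**Lemma 2.** *Let $Q\subset(0,\infty)^2$ be a closed rectangle. Conditions (E$_A$) and (E$_B$) refer to $Q$.*

*(i) Let $V$ be the infimum of the heights of paths in $Q$ from the left side to the right side. Then some point with $\Psi=V$ satisfies (E$_A$) and (E$_B$).*

*(ii) Let $V$ be the infimum of the heights of paths in $Q$ from a given point $\zeta$ to the right side, and suppose $V>\Psi(\zeta)$. Then there is a point with $\Psi=V$ that satisfies (E$_B$) and is not a strict local minimum of $\Psi$ on $Q$. At this point $\pi_A\ge c$, with equality unless it lies on the left or right side.*

### 3.2 Locating Equilibria of an Arbitrary Rule

The equilibria of an arbitrary rule cannot be listed, but the following inequality constrains them. It is the key to the sharp lower bound. The *lead* of an equilibrium is the majority's expected tally minus the minority's.

**Proposition 1.** *Let $m>0$. For every rule and every $c>0$, one of the two states has an equilibrium in which either some expected tally is at least $n_B$, or*

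$$\text{error}+c\cdot\text{lead}\ \ge\ \min\{1/2,\;cm\}=cU .$$

So either turnout is high, or the majority pays for a reliable victory with a large lead.

Call a point with $x,y\ge x_B$ a *witness* if $\max\{\pi_A,\pi_B\}\ge c$ and $\min\{F,1-F\}\le\mathcal E(f,c)$. By Lemma 1, a witness bounds $\mathcal E(f,c)$ from below. Every equilibrium other than no-queue is a witness. For $0\le u<d$, let

$$T(u)=\{(x,y):\ x\ge x_A,\ \ y\le x_A,\ \ u\le x-y\le d\}.$$

**Lemma 3.** *Let $p<p^*$. If $\Psi$ attains its maximum over $T(u)$ at a point with $x-y>u$, then a witness exists.*

*Proof.* We have $T(u)\subset R_A$, and $x\le x_A+d<n_B$ on $T(u)$. First let the maximizer have $x-y<d$. There are three cases.

- In the interior, $\pi_A=\pi_B=c$. This is an equilibrium in state $A$.
- On the side $x=x_A$, we have $\pi_A\le c=\pi_B$. This is an equilibrium in state $A$.
- On the side $y=x_A$, we have $\pi_B\le c=\pi_A$. This is an equilibrium in state $B$.

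In each case the maximizer is a witness.

Now let $x-y=d$. Then $F(x,y)\ge F(x_A,x_B)$. One can move left or up within $T(u)$, so $\pi_A\ge c$ or $\pi_B\ge c$. If $(x_A,x_B)$ is an equilibrium in state $A$, the maximizer is therefore a witness. Otherwise any equilibrium in state $A$ is one. ∎

## 4 Equilibrium Analysis

### 4.1 Costs above the critical level

Write $[t]_0^1$ for the point of $[0,1]$ nearest to $t$. The *handicap lottery*

$$f_L(a,b)=\Big[\tfrac12+\tfrac{a-b}{2L}\Big]_0^1$$

applies majority rule after adding a handicap that is uniform on $[-L,L]$. No vote is worth more than $1/(2L)$. If $1/(2c)<L<d$, only partisans vote, and their expected lead exceeds every possible handicap. A small modification of this rule is optimal.

**Theorem 1.** *Let $p<p^*$, and suppose that $1/(2cN)\to\lambda$ with $0\le\lambda<p(p_A-p_B)$. Then*

$$-\frac1N\log\mathcal E^*(c)\ \longrightarrow\ \min\Big\{K(pp_A-\lambda,\;pp_B),\ \ p\big(\sqrt{p_A}-\sqrt{p_B}\big)^2\Big\}>0 .$$

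*The exponent is attained by neutral, monotone rules whose only equilibrium is no-queue.*

The Midcost interval of GST is asymptotically $(4\pi n_B)^{-1/2}<c<(4\pi x_A)^{-1/2}$, so it corresponds to $\lambda=0$. There the minimum equals its second term, which is also the exponent of simple majority at high costs.

For example, let $N=10^6$, $p=0.2$ and $p_A=0.6$. The Midcost interval runs from about $4.5\cdot10^{-4}$ to $8.1\cdot10^{-4}$, whereas $c^*=1.25\cdot10^{-5}$. With $L=10^4$, only partisans vote on the whole interval, and their expected lead exceeds $L$ by more than 60 standard deviations.

### 4.2 Costs below the critical level

Below $c^*$, Proposition 1 shows that a reliable rule must attract non-partisans in some equilibrium. By Lemma 1, they vote only if some risk remains. These two constraints determine the optimum exactly.

**Theorem 2.** *Let $p<p^*$, $\limsup c/c^*<1$ and $\log(1/c)=o(N)$. Then*

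$$\mathcal E^*(c)=(1+o(1))\;c\,\sqrt{\frac{x_B+U}{2\ell}} .$$

The upper bound comes from a construction that works on a slightly larger range.

**Proposition 2.** *Let $p<p^*$, $c\le2c^*$ and $\log(1/c)=o(N)$. There are neutral, monotone rules with $\mathcal E(f,c)\le(1+o(1))\,c\sqrt{(x_B+U)/(2\ell)}$.*

These rules treat the two sides' incentives differently. The loser's chance falls with the margin at a rate just below $c$, which keeps the minority's non-partisans at home. When the loser's tally is low, the winner's chance rises with its own tally at a rate just above $c$. This draws in the majority's non-partisans until they clear a quorum near $x_B+U$.

*Proof of Theorem 2.* Only the lower bound remains. Note that $\ell\to\infty$, $\ell=o(N)$, and $U-d$ is at least a positive multiple of $N$. We may assume $\mathcal E(f,c)\le c\sqrt N$, since otherwise there is nothing to prove.

Take the equilibrium given by Proposition 1. Either one side's expected tally is at least $n_B>x_B+U$, or the lead is at least $U-\sqrt N$. In both cases some side has an expected tally

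$$t\ \ge\ x_B+U-\sqrt N\ >\ x_A .$$

That side's non-partisans vote, so their gain is at least $c$. By Lemma 1, the error $\varepsilon$ satisfies $\phi_t(\varepsilon)\ge c$.

Fix $\delta\in(0,1)$ and let $\varepsilon_1=(1-\delta)c\sqrt{t/(2\ell)}$. Then $\log(1/\varepsilon_1)\sim\ell$, so $\phi_t(\varepsilon_1)=(1-\delta+o(1))c<c$. Since $\phi_t$ is increasing on $(0,1/e)$, it follows that $\varepsilon>\varepsilon_1$. ∎

### 4.3 Comparison with simple majority

**Proposition 3.** *If $\ell\to\infty$, the error of simple majority is at most*

$$\max\Big\{c\Big(1+\sqrt{n_B/(\ell-\log 6)}\Big),\ \ e^{-(\sqrt{n_A}-\sqrt{n_B})^2}\Big\}.$$

Let $p<p^*$, $c\le1/(2m)$ and $\log(1/c)=o(N)$. Then $x_B+U=n_B-d$. By Theorem 2, the error of simple majority exceeds the optimum by an asymptotic factor of at most $\sqrt{2n_B/(n_B-d)}$. This factor is below $2$, because $n_B=x_A+m>2d$. At such costs, no redesign of the rule can even halve the error.

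### 4.4 Summary

The preceding results identify the worst cost under optimal design.

**Theorem 3.** *Let $p<p^*$. Then*

$$\sup_{c>0}\mathcal E^*(c)=(1+o(1))\,\frac1{2(2p_A-1)}\sqrt{\frac{p_A}{pN\log N}} .$$

*Any sequence of costs that attains this value up to a factor $1+o(1)$ satisfies $c/c^*\to1$.*

*Proof.* The claimed value is $W=c^*\sqrt{x_A/\log N}$. Theorem 2 at $c=(1-\delta)c^*$, with $\delta\to0$, gives the lower bound. For the upper bound, fix $\delta\in(0,1)$ and consider any sequence of costs. After passing to a subsequence, one of three cases holds.

1. If $c\le N^{-2}$, Proposition 3 gives $\mathcal E^*(c)=o(W)$.
2. If $c\ge(1+\delta)c^*$, Theorem 1 gives $\mathcal E^*(c)=o(W)$ along a further subsequence.
3. Otherwise $2\ell\ge(1-o(1))\log N$, and Proposition 2 gives $\mathcal E^*(c)^2\le(1+o(1))(c^2x_B+c/2)/\log N$.

The function $c^2x_B+c/2$ is increasing, and it equals $(c^*)^2x_A$ at $c^*$. It is at most $(1+\delta)^2$ times that value for $c\le(1+\delta)c^*$, and at most $1-\delta$ times that value for $c\le(1-\delta)c^*$. Both claims follow. ∎

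## 5 Alternative models

### 5.1 Rules without lotteries

Consider monotone rules with values in $\{0,\frac12,1\}$. They include simple majority, supermajorities, weighted majorities and approval quorums. None of them removes the problem, even when it is tailored to the cost.

**Theorem 4.** *Let $p<p^*$ and $0<\gamma\le1/60$. There is $\kappa>0$ such that, for all large $N$, every monotone rule with values in $\{0,\frac12,1\}$ has $\mathcal E(f,\gamma/\sqrt N)\ge\kappa$.*

### 5.2 An unknown cost

Suppose that one rule must serve for all costs. If $m>0$, a neutral rule has a coin-toss equilibrium at every cost of the form $\pi_A(t,t)>0$ with $x_A\le t\le n_B$. The set of harmful costs can nevertheless be made very small.

**Proposition 4.** *Let $L$ be an integer with $1\le L\le d$, and let $s=1/(2L)$, $\eta\in(0,1)$ and $\Lambda=\log(2/\eta)$. For every $p$ and every cost $c\notin((1-\eta)s,\,s)$,*

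$$\mathcal E(f_L,c)\le s\big(\sqrt N+\sqrt{2N\Lambda}+\Lambda\big).$$

Take $L=\lfloor d\rfloor$ and $\eta=e^{-\kappa N}$ with $\kappa$ small. Then any fixed positive error level is exceeded only on a window of costs of exponentially small relative width.

### 5.3 Many partisans

The threshold $p^*$ in Theorems 2 and 3 cannot be raised.

**Proposition 5.** *If $p>p^*$, there are monotone rules for which $\sup_c\mathcal E(f,c)$ is negligible.*

*Proof.* Let $\sigma(t)=1/(1+e^t)$, and note that $\log|\sigma'|$ is $1$-Lipschitz. Since $m<d$, there is a constant $\mu>1$ with $\mu n_B-x_A<\mu x_A-x_B$. Let $t$ be the midpoint of these two numbers. Choose a constant $\beta>0$ with $\mu e^{-\beta\mu}>e^{\beta}$, and put

$$f(a,b)=\sigma\big(\beta(t+b-\mu a)\big).$$

At every pair of tallies, a vote for $A$ changes $f$ by more than a vote for $B$ does. Hence $\pi_A>\pi_B$ everywhere.

An equilibrium in state $A$ therefore has $y=x_B$ or $x=n_A$, and so $\mu x-y\ge\mu x_A-x_B$. Every point of $R_B$ has $\mu x-y\le\mu n_B-x_A$. In both states $\mu x-y$ lies on the correct side of $t$, at a distance of order $N$. The error is thus negligible. ∎

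## 6 Conclusion

When $p<p^*$, the non-monotonic effect of voting costs cannot be designed away by any function of the two tallies. The location and size of the effect do depend on the rule. Lotteries move the worst cost from order $N^{-1/2}$ to $c^*$, and they reduce the worst error from $1/2$ to order $(N\log N)^{-1/2}$.

Several limits remain. The optimal rules depend on the parameters, and the convergence in Theorem 2 may be slow. We have not determined the optimum at exponentially small costs, or its precise shape when $c/c^*\to1$. The proof of Proposition 1 is planar, and we do not know whether richer ballots can beat the bound in Theorem 2.

## 7 Appendix

### 7.1 Proofs of the main results

**Proof of Lemma 2.** Let $Q=[\underline x,\overline x]\times[\underline y,\overline y]$, and write $t_\pm=\max\{\pm t,0\}$. Define a continuous vector field $v=(v_1,v_2)$ on $Q$ by

$$v_2=(\Psi_y)_-(\overline y-y)-(\Psi_y)_+(y-\underline y),$$

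$$v_1=\begin{cases}(\Psi_x)_-(x-\underline x)-(\Psi_x)_+(\overline x-x)&\text{in case (i)},\\ (\Psi_x)_--(\Psi_x)_+(x-\underline x)(\overline x-x)&\text{in case (ii)}.\end{cases}$$

Then $\nabla\Psi\cdot v\le0$, with equality only where $v=0$. The zeros of $v$ are exactly the points that satisfy the asserted conditions on $\pi_A$ and $\pi_B$.

Take admissible paths $\gamma_k$ whose heights tend to $V$. We claim that some zero $\xi^*$ of $v$ with $\Psi(\xi^*)=V$ is a limit of points on a subsequence of these paths. Suppose not. By compactness there is $\eta>0$ such that, for large $k$, every point of $\gamma_k$ satisfies $\Psi\le V-\eta$ or $\nabla\Psi\cdot v\le-\eta$.

Apply the map $\xi\mapsto\xi+tv(\xi)$ for a small fixed $t>0$. The image of $\gamma_k$ has height at most

$$\max\{V-\eta/2,\ \ \operatorname{height}(\gamma_k)-t\eta/2\},$$

which is less than $V$ for large $k$. The image keeps $y\in[\underline y,\overline y]$ and ends at a point with $x\ge\overline x$.

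- In case (i) it starts at a point with $x\le\underline x$, so it contains an admissible subpath.
- In case (ii) it keeps $x\ge\underline x$. Prepend the segment from $\zeta$ to $\zeta+tv(\zeta)$, on which $\Psi<V$ for small $t$, and stop on first reaching the right side. This gives an admissible path.

Either way we contradict the definition of $V$, which proves the claim.

In case (ii) we have $\xi^*\ne\zeta$, so infinitely many $\gamma_k$ cross any given small circle around $\xi^*$. If $\xi^*$ were a strict local minimum, the minimum of $\Psi$ on the part of that circle in $Q$ would exceed $V$. This is impossible, because the heights tend to $V$. ∎

**Proof of Proposition 1.** The Hex theorem (Gale, 1979) states that if the vertices of a square grid, triangulated by parallel diagonals, are given two colors, then the first color joins left to right or the second joins bottom to top. Apply it to finer and finer grids on the square $[x_A,n_B]^2$, coloring by whether $\Psi\le1/2$. By uniform continuity, at least one of the following holds in this square:

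- for every $\delta>0$ there is a left–right path on which $\Psi\le1/2+\delta$;
- for every $\delta>0$ there is a bottom–top path on which $\Psi\ge1/2-\delta$.

Passing to the mirror rule if necessary, we assume the first. Fix $\delta$ and such a path, and let $\zeta$ be its endpoint on the line $x=n_B$. In the rectangle $Q=[n_B,n_A]\times[x_A,n_B]$, let $V_\delta$ be the infimum of the heights of paths from $\zeta$ to the right side.

*Case 1: $V_\delta>1-cU+\delta$ for some $\delta$.* Since $cU\le1/2$, we have $V_\delta>\Psi(\zeta)$. Let $(x,y)$ be the point given by Lemma 2(ii). On the bottom side of $Q$ we have $\Psi\le1-cm<V_\delta$, so $y>x_A$. Hence $\pi_B\ge c$, with equality unless $y=n_B$. Also $\pi_A\ge c$, with equality unless $x\in\{n_B,n_A\}$.

- If $x=n_A$ or $\pi_A=c$, the point is an equilibrium in state $A$.
- If $x=n_B$ and $\pi_B=c$, it is an equilibrium in state $B$.
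- Otherwise it is the top left corner of $Q$, with $\Psi_x>0>\Psi_y$. It would then be a strict local minimum, which Lemma 2 excludes.

We obtain an equilibrium with $x\ge n_B$.

*Case 2: $V_\delta\le1-cU+\delta$ for all $\delta$.* Concatenation gives left–right paths in $R_A$ of height at most $1-cU+2\delta$, for every $\delta$. By Lemma 2(i), some equilibrium in state $A$ has $\Psi\le1-cU$. This says that $(1-F)+c(x-y)\ge cU$. ∎

**Proof of Theorem 1.** *Upper bound on the error.* Fix a small $\delta>0$, and let $L=(\lambda+\delta)N$ and $M=x_A-\delta N$, so that $M-L>x_B$. Define a neutral rule by

$$f(a,b)=\min\Big\{1,\ \tfrac12+\frac{\max\{a,M\}-b}{2L}\Big\}\qquad\text{for }a>b.$$

It is monotone, and it agrees with $f_L$ whenever $a\ge M$. On $R_A$, therefore,

$$\pi_A,\ \pi_B\ \le\ 1/(2L)+\mathbb P(X<M).$$

The last term is negligible, while $c\ge1/((2\lambda+\delta)N)$ for large $N$. So both gains are below $c$, and no-queue is the only equilibrium.

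If $f(a,b)<1$, then $b\ge a$ or $b>M-L$. The error is thus at most

$$e^{-(\sqrt{x_A}-\sqrt{x_B})^2}+e^{-K(M-L,\,x_B)}.$$

State $B$ is symmetric. Now let $\delta\to0$ slowly.

*Lower bound on the error.* We may assume $\mathcal E(f,c)\le N^{-2}$. Since $c\ge c^*\ge1/(2N)$, Lemma 1 rules out witnesses. So no-queue is the only equilibrium in each state.

Let $j=\lfloor\sqrt{x_Ax_B}\rfloor$. The tallies $(j,j)$ have the same probability in both states, namely $e^{-(\sqrt{x_A}-\sqrt{x_B})^2-O(\log N)}$. The sum of the two errors is at least this probability. This accounts for the second term of the minimum.

For the first term, pass to the mirror rule if necessary so that $F(x_A,x_A)\le1/2$. By Lemma 3, $\Psi$ is maximized over $T(0)$ at $(x_A,x_A)$. Fix $\delta\in(0,1)$ and put $y=x_A-(1-\delta)/(2c)$. Then $(x_A,y)\in T(0)$, and so

$$1-F(x_A,y)\ \ge\ \tfrac12-c(x_A-y)=\delta/2 .$$

Tallies with $|b-y|>N^{2/3}$ contribute $o(1)$ to the left side. For all other $b$, the ratio of the Poisson probabilities with means $x_B$ and $y$ is

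$$\exp\big(y-x_B-b\log(y/x_B)\big)=\exp\big(-K(y,x_B)+O(N^{2/3})\big).$$

Hence the no-queue error $1-F(x_A,x_B)$ is at least $e^{-K(y,x_B)-o(N)}$. Finally $y/N\to pp_A-(1-\delta)\lambda$, and we let $\delta\to0$. ∎

**Proof of Proposition 2.** We have $d/2\le U\le m$, $\ell\to\infty$ and $\ell=o(N)$. Negligible terms are $o(c)$. Fix $0<\delta\le p(p_A-p_B)/32$, and put

$$D=\delta N,\quad\beta=\frac{\delta^2}4,\quad s=\frac c{1+\delta},\quad s'=(1+\delta)c,\quad z=\frac{x_A+x_B}2,\quad q=x_B+U+5D .$$

Thus $32D\le d$ and $z+5D\le q<n_B$. With $\sigma(t)=1/(1+e^t)$, define

$$k(b)=\min\big\{n_B+2D,\ \ q+(1-\delta)(b-x_B-D)_+\big\},\qquad w(a,b)=\sigma\big(\beta(a-k(b))\big),$$

$$g(a,b)=\min\{s(a-b),\ s'(a-z)_+\},\qquad r(a,b)=\big[\tfrac12-g(a,b)\big]_0^1,\qquad h=wr .$$

Let $f$ be the neutral rule with $1-f(a,b)=h(a,b)$ for $a>b$. The function $h$ is nonincreasing in $a$, nondecreasing in $b$, and at most $1/2$ when $a>b$. So $f$ is monotone. By neutrality it suffices to study an equilibrium $(x,y)$ in state $A$.

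*Step 1: $1-f$ may be replaced by $h$.* For $b\le N$ we have $k(b)\ge\min\{n_B+2D,\ b+U+3D\}$. Consequently,

$$a\le n_B+D,\quad b\le N,\quad a-b\le U+2D\quad\Longrightarrow\quad 1-w(a,b)\le e^{-\beta D}.\tag{1}$$

Consider tallies with $x_A-D\le a\le b\le n_B+D$. Since $a\ge z$, we have $r(b,a)=1-r(a,b)$. By (1), $1-w(a,b)$ is negligible. If $r(b,a)>0$, then

$$b-a\le\min\{m+2D,\ (1+\delta)/(2c)\}\le U+2D,$$

so $1-w(b,a)$ is negligible too. Hence $1-f-h$ is negligible at these tallies, and it vanishes for $a>b$.

Except with negligible probability, $X$ and $Y$ lie within $D-1$ of their means. Write

$$\Delta_Ah=h(a,b)-h(a+1,b),\qquad \Delta_Bh=h(a,b+1)-h(a,b),$$

and likewise for $w$ and $r$. All these differences are nonnegative. Up to negligible terms, the error is $\mathbb Eh$, and $\pi_A=\mathbb E\Delta_Ah$ and $\pi_B=\mathbb E\Delta_Bh$.

*Step 2: $\pi_A\le c$.* Otherwise $x=n_A>n_B+4D$. Then $w(X,Y)\le e^{-\beta D}$ except with negligible probability. So $\pi_A$ is negligible, a contradiction.

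*Step 3: $y=x_B$.* Put $\theta=1-\delta/2$. We have $0\le k(b+1)-k(b)\le1-\delta$. Moreover, $|\sigma'|\le1/4$ and $\log|\sigma'|$ is $1$-Lipschitz. Therefore

$$\Delta_Bw\le(1-\delta)e^{2\beta}\Delta_Aw\le\theta\,\Delta_Aw,\qquad w(a,b+1)-w(a+1,b)\le\beta .$$

Let $J$ be the indicator of $|a-b-1/(2s)|\le1$. Clearly $\Delta_Br\le s$. We claim that $\Delta_Br\le\Delta_Ar+sJ$ for $a\ge z$.

To see this, suppose that $\Delta_Br>0$ and $J=0$. The first condition forces $g(a,b+1)=s(a-b-1)<1/2$ and $g(a,b)>-1/2$. The second then gives $g(a+1,b)\le s(a-b+1)<1/2$. So no truncation occurs in $r(a,b)$ or $r(a+1,b)$, and $\Delta_Ar=g(a+1,b)-g(a,b)\ge s$. This proves the claim.

The product rules are

$$\Delta_Bh=r\,\Delta_Bw+w(a,b+1)\,\Delta_Br,\qquad\Delta_Ah=r\,\Delta_Aw+w(a+1,b)\,\Delta_Ar .$$

Combining them with the bounds above gives, for $a\ge z$,

$$\Delta_Bh-\theta\,\Delta_Ah\le(1-\theta+\beta)s+sJ .$$

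Since $\mathbb EJ=O(N^{-1/2})$, Step 2 yields

$$\pi_B\ \le\ \Big(1-\frac\delta2+\frac\delta2\cdot\frac{1+\delta/2}{1+\delta}+o(1)\Big)c\ <\ c .$$

Hence $y=x_B$.

*Step 4: $x>q+\tau$, where $\tau=(1-\delta)\sqrt{2q\ell}$.* Note that $\tau/\sqrt N\to\infty$ and $\tau=o(N)$. For $b\le x_B+D$ and $z\le a\le N$, we have $k(b)=q$ and

$$(1+\delta)^2(a-z)\le a-z+3D\le a-b .$$

Up to negligible terms, we may therefore replace $h(a,b)$ by $h_0(a)=w_0(a)r_0(a)$, where

$$w_0(a)=\sigma(\beta(a-q)),\qquad r_0(a)=\big(\tfrac12-s'(a-z)_+\big)_+ .$$

For $z\le a\le q+2D$,

$$s'(a-z)\le c\,(U-d/2+8D)\le cU\Big(1-\frac d{4U}\Big)\le\frac12-\frac d{8N}.$$

On this range, $r_0$ is thus at least the positive constant $d/(8N)$.

Suppose that $x\le q-\tau$. With probability tending to one, $z\le X\le q-\tau/2$, and then

$$h_0(X)-h_0(X+1)\ge w_0(X+1)\,s'=(1-o(1))s'.$$

This gives $\pi_A>c$, contradicting Step 2.

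Suppose next that $|x-q|\le\tau$, and let $j=\lfloor q\rfloor$. The difference $h_0(j)-h_0(j+1)$ is at least $r_0(j)\,(w_0(j)-w_0(j+1))$, which is bounded below by a positive constant. For large $N$,

$$K(j,x)\le(1+o(1))\frac{\tau^2}{2q}\le(1-\delta)\ell .$$

So $\pi_A$ is at least a positive constant times $N^{-1/2}e^{-(1-\delta)\ell}=c\,e^{\delta\ell}$. This again contradicts Step 2.

*Step 5: the error.* Let $q'=q+\delta\tau$. For every $a$,

$$h_0(a)(a-q')_+\le e^{-\beta\delta\tau}/\beta=o(c),$$

because $\log(1/c)=\ell+\frac12\log N=o(\tau)$. The identity $x\,\mathbb Eh_0(X+1)=\mathbb E[Xh_0(X)]$ now gives

$$(1+o(1))c\ \ge\ \mathbb E[h_0(X)-h_0(X+1)]=\frac{\mathbb E[h_0(X)(x-X)]}x\ \ge\ \frac{x-q'}x\,\mathbb Eh_0(X)-o(c).$$

By Step 4, $x/(x-q')\le(q+\tau)/((1-\delta)\tau)$. The error is therefore at most

$$(1+o(1))(1-\delta)^{-2}\,c\sqrt{q/(2\ell)},$$

uniformly over equilibria. Letting $\delta\to0$ slowly completes the proof. ∎

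**Proof of Theorem 4.** If a witness exists, Lemma 1 gives $\varepsilon(\sqrt{2\Lambda}+\Lambda)\ge\gamma\sqrt{pp_B}$ for some $\varepsilon\le\mathcal E(f,c)$, where $\Lambda=\log(1/\varepsilon)$. This bounds the error away from zero.

Suppose that there is no witness. Then $(x_A,x_B)$ is an equilibrium in state $A$. Passing to the mirror rule if necessary, we assume $F(x_A,x_A)\le1/2$. We may also assume $F(x_A,x_B)\ge0.9$, since otherwise the error exceeds $0.1$. We derive a contradiction.

The function $H(u)=\max_{0\le t\le u}F(x_A+t,\,x_A+t-u)$ is continuous, with $H(0)\le1/2$ and $H(d)\ge0.9$. Choose $u\in(0,d)$ with $H(u)=0.6$, and let $(x,y)$ be a maximizing point. At this point $\mathbb P(f(X,Y)=1)\ge0.2$. By Chebyshev's inequality and $x+y\le N$,

$$\mathbb P\big(X>x+4\sqrt N\ \text{ or }\ Y<y-4\sqrt N\big)\le1/16 .$$

So $f(a_0,b_0)=1$ for some $a_0\le x+4\sqrt N$ and $b_0\ge y-4\sqrt N$.

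If $u+16\sqrt N\le d$, let $\xi=(x+8\sqrt N,\,y-8\sqrt N)$. Monotonicity and Chebyshev's inequality give $F(\xi)\ge15/16$. Otherwise let $\xi=(x_A,x_B)$. In both cases $\xi\in T(u)$ and

$$\Psi(\xi)\ge0.9-cu-16\gamma>0.6-cu .$$

The right side is the maximum of $\Psi$ on the side $x-y=u$ of $T(u)$. Lemma 3 therefore provides a witness, a contradiction. ∎

### 7.2 Some additional results

Let $Z=X-Y$, and let $I_k$ be the modified Bessel functions. We use the classical formula

$$\mathbb P(Z=k)=e^{-x-y}(x/y)^{k/2}I_{|k|}(2\sqrt{xy}),\tag{2}$$

together with $I_{k+1}\le I_k$ for $k\ge0$ and $I_0(t)\sim e^t/\sqrt{2\pi t}$. By (2), $\mathbb P(Z=k)-\mathbb P(Z=-k)$ has the sign of $x-y$ for every $k\ge1$.

**Lemma 4.** *Suppose that $\pi_B-\pi_A$ has the sign of $x-y$ everywhere. Then every equilibrium in state $A$ has $x\ge y$, and it is all-swipe or has $\pi_A\le c$.*

*Proof.* If $x<y$, then $y>x_B$, so $\pi_A>\pi_B\ge c$. This forces $x=n_A>y$, a contradiction. Thus $x\ge y$ and $\pi_B\ge\pi_A$. If $\pi_A>c$, both types therefore vote with certainty. ∎

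**Proof of Proposition 3.** Under simple majority,

$$2\pi_A=\mathbb P(Z\in\{0,-1\}),\qquad 2\pi_B=\mathbb P(Z\in\{0,1\}),$$

so Lemma 4 applies. The all-swipe error is at most $e^{-(\sqrt{n_A}-\sqrt{n_B})^2}$. In any other equilibrium in state $A$, (2) gives, for large $N$,

$$c\ \ge\ \tfrac12\mathbb P(Z=0)\ \ge\ e^{-(\sqrt x-\sqrt y)^2}/(6\sqrt N).$$

Hence $(\sqrt x-\sqrt y)^2\ge\ell-\log6$.

Let $\rho=\sqrt{y/x}$. By (2), $\mathbb P(Z=-k-1)\le\rho\,\mathbb P(Z=-k)$ for $k\ge0$. The error is therefore

$$\sum_{k\ge0}\tfrac12\mathbb P(Z\in\{-k,-k-1\})\ \le\ \frac{\pi_A}{1-\rho}\ \le\ c\Big(1+\frac{\sqrt y}{\sqrt x-\sqrt y}\Big),$$

and $y\le n_B$. State $B$ is symmetric. ∎

**Proof of Proposition 4.** By neutrality, consider state $A$. Under $f_L$,

$$\pi_A=s\,\mathbb P(-L\le Z<L),\qquad\pi_B=s\,\mathbb P(-L<Z\le L),$$

so Lemma 4 applies. With $u=x-y$, the error is at most

$$s\,\mathbb E(L-Z)_+\le s\big((L-u)_++\sqrt N\big).$$

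If $c\ge s$, only the no-queue equilibrium exists, and $u=d\ge L$. In an all-swipe equilibrium we also have $u\ge L$.

In the remaining case, $\pi_A\le c\le(1-\eta)s$ and $x\ge y$. Then

$$\eta\le\mathbb P(Z\ge L)+\mathbb P(Z<-L)\le2\,\mathbb P(Z\ge L).$$

Since $x+y\le N$, Bernstein's inequality gives $\mathbb P(Z-u\ge t)<e^{-\Lambda}=\eta/2$ for all $t>\sqrt{2N\Lambda}+\Lambda$. Hence $L-u\le\sqrt{2N\Lambda}+\Lambda$. ∎
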